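\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}

\title{On Explaining Random Forests without SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recognizing an abductive explanation (AXp) of a random forest (RF) is $\mathrm{D^P}$-complete, and exact explainers rely on SAT solvers. This paper shows that, for shallow forests whose predictions all have short AXps, short rigorous explanations can be found without a solver. Fix the depth $d$. Given an RF with $M$ trees and $K$ classes, and a number $k$ such that every prediction has an AXp with at most $k$ features, a deterministic polynomial-time algorithm explains any prediction by a sufficient, not necessarily minimal, set of $O(Kk^d\min\{k,\log 2M\})$ features. Without this promise, the algorithm evaluates a decision tree of the same small depth that agrees with the forest on every point having such an AXp. If planted cliques cannot be detected in time $n^{o(\log n)}$, then for $d\ge2$ and large feature domains the exponent $d$ is optimal for the second guarantee, and cannot be lowered below $d-3$ for the first. For trees of arbitrary depth, both guarantees hold with $O(Kd^2k^{3/2}\sqrt M)$ features, and the square root is optimal unless $\mathrm{NP}=\mathrm{RP}$. Finally, the paper obtains a bound polynomial in $k$ and $\log M$ for deep forests that pass on predicted classes, when the depth and the numbers of classes and forests are fixed.
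\end{abstract}

\section{Introduction}

Machine Learning (ML) models take part in decisions that have to be justified, and tree ensembles such as Random Forests (RFs)~\cite{Breiman} are among the most common of them. Heuristic explainers~\cite{Anchor} return rules that may have counterexamples. An abductive explanation (AXp)~\cite{SCD,INM} has none: it is a minimal set of features whose values entail the prediction.

For RFs this rigor is expensive. Izza and Marques-Silva~\cite{IMS} asked whether RFs can be explained in polynomial time, proved that recognizing an AXp is $\mathrm{D^P}$-complete, and proposed a SAT encoding. Later work obtained algorithms that are exponential in the number of trees~\cite{OPRS,BAZK} or that rely on compilation~\cite{JD}. The majoritary reasons of~\cite{ABBKLM} are sufficient for the prediction and easy to compute, but they can be arbitrarily longer than AXps.

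An explanation helps a person only if it is short. Hence, a case of particular interest is that of models whose predictions all have AXps with at most $k$ features~\cite{CBC}. Finding a sufficient set of $\mathrm{poly}(k)$ features for such a model is known as the \emph{certification problem}. It is tractable for monotone functions~\cite{Valiant,BKLT,GM} and for linear classifiers~\cite{BMPS}. For general Boolean circuits, Blanc et al.~\cite{BKLST} find $O(k^5)$ features, but need randomness and an NP oracle. Earlier, Blanc, Lange and Tan~\cite{BLT} used implicit decision trees to obtain approximate explanations under the uniform distribution. To our knowledge, no oracle-free algorithm was known for RFs, even of depth two.

This paper solves the certification problem for tree ensembles of bounded depth, when $k$ is given. Call a point \emph{$k$-explainable} if it has an AXp with at most $k$ features. Our algorithms receive the model and $k$, read a few features of the instance, and output a class. They run in deterministic polynomial time and are correct on \emph{every} $k$-explainable point. If all points are $k$-explainable, the features read therefore entail the prediction. For $M$ trees and $K$ classes, the results are as follows.

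\begin{enumerate}
\item For every fixed depth $d$, it suffices to read $O(Kk^d\min\{k,\log 2M\})$ features of an RF, and $O(Kk^{d+1})$ features of a boosted ensemble (Theorem~\ref{th:main}). The features may be Boolean, categorical or real-valued, and their number does not enter the bounds.
\item Under a planted clique hypothesis, and for large domains, the exponent $d$ is optimal for $d\ge2$. Even if all points are promised to be $k$-explainable, no exponent below $d-3$ is possible (Theorem~\ref{th:clique}).
\item For RFs of arbitrary depth $d$, it suffices to read $O(Kd^2k^{3/2}\sqrt M)$ features (Theorem~\ref{th:sqrt}). Unless $\mathrm{NP}=\mathrm{RP}$, no bound $\mathrm{poly}(k)\,M^{1/2-\varepsilon}$ is possible, already for logarithmic depth (Theorem~\ref{th:np}).
\item For deep forests, whose explanation is raised as future work in~\cite{IMS}, $(k\log 2M)^{O(1)}$ features suffice if the forests pass on predicted classes, and the depth and the numbers of classes and forests are fixed (Theorem~\ref{th:deep}). With many forests this fails for two layers of depth three, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th:np}).
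\end{enumerate}

The sets returned need not be subset-minimal, and the bounds are asymptotic. We do not claim that they improve on SAT solvers at the sizes tested in~\cite{IMS}.

The algorithms never decide whether a set of features is sufficient. They look for a point, possibly far from the instance, at which the margin of the vote is locally large. At such a point a small set of features meets every short explanation of the opposite class. Three known ideas enter the analysis: the repeated use of certificates to build a decision tree (see~\cite{BdW}), symmetrization combined with Markov's inequality~\cite{NS}, and Beigel's argument that repeatedly doubles the value of a threshold polynomial~\cite{Beigel}. The new step is to turn the last two into a local search that replaces the NP oracle.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:cplx} shows which restrictions are needed. Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:opt} bounds their exponent from below. Section~\ref{sec:conc} concludes.

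\section{Preliminaries}\label{sec:prelim}

\paragraph{ML Classification.}
There are $m$ features and classes $1,\dots,K$, with $K\ge2$. Binary classifiers use the classes $0$ and $1$. A classifier $\tau$ maps each point $\x=(x_1,\dots,x_m)$ of the feature space to a class. Domains are finite and listed in the input. This covers real-valued features: as in~\cite{IMS}, we keep one value for each interval cut out by the thresholds of the model, which changes neither predictions nor explanations.

\paragraph{Tree Ensembles.}
An internal node of a decision tree tests one feature, and its outgoing edges partition the domain of that feature. The depth is the largest number of tests on a path. We write $d\ge1$ for a bound on the depth of all trees. The points that reach a leaf form a \emph{box}, which constrains at most $d$ features.

In a \emph{tree ensemble}, each leaf gives an integer score to each class. Let $V_c(\x)$ be the total score of class $c$ at $\x$. The prediction is the class with the largest total, and ties go to the smallest class. Let $W\ge1$ bound the sum, over the trees, of the largest absolute score in the tree. An \emph{RF} is an ensemble of $M$ trees in which each leaf gives 1 to one class and 0 to the others, so that $W=M$. Boosted trees and forests that average probabilities are covered after clearing denominators.

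A \emph{deep forest} is a sequence of RFs, whose trees may test the input features and the classes predicted by earlier RFs.\footnote{The cascades of~\cite{ZF} pass on vectors of class frequencies. Our positive result does not cover that variant.} Its prediction is that of the last RF, and $M$ counts all its trees.

Given $M_0$ binary trees and a threshold $1\le\theta\le M_0$, add $M_0$ trees that always vote 1 and $2\theta-1$ trees that always vote 0. This \emph{counting forest} has fewer than $4M_0$ trees. It predicts 1 iff at least $\theta$ of the given trees vote 1. The padding generalizes that of~\cite{IMS}.

\paragraph{Abductive explanations.}
A set $\X$ of features is a \emph{weak AXp} of $\vv$ if $\tau(\x)=\tau(\vv)$ for every $\x$ that agrees with $\vv$ on $\X$. An AXp is a subset-minimal weak AXp. Thus $\vv$ is $k$-explainable iff it has a weak AXp with at most $k$ features. We assume $1\le k\le m$.

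A \emph{reader} is a deterministic algorithm that receives a model and $k$, learns about $\vv$ only by asking for values of features, and outputs a class $\rho(\vv)$. Let $\X(\vv)$ be the set of features it reads. The run is the same on every point that agrees with $\vv$ on $\X(\vv)$. Hence $\rho$ is a decision tree, which is evaluated but never written out. The reader is \emph{faithful} if $\rho(\vv)=\tau(\vv)$ for every $k$-explainable $\vv$.

\paragraph{Running Example.}
Take Boolean features $x_1,x_2,x_3$ and $r$ further triples of Boolean features. For each pair inside one of these $r$ triples, a tree votes 1 iff the two features differ. Add $2r+1$ copies of the tree ``if $x_1$ then $x_2$ else $x_3$'', and form the counting forest with $\theta=2r+1$. Each triple contributes at most two votes, so the prediction is that of the repeated tree, and every point is 2-explainable. However, forcing a majority of the individual trees to vote 0, as a majoritary reason does, takes more than $r$ features.

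\paragraph{Cited results.}
We use three standard theorems.
\begin{itemize}
\item \emph{PCP theorem}~\cite{ALMSS,Hastad}. There are $\gamma>0$ and a polynomial-time map from CNF formulas $\varphi$ to nonempty CNF formulas $\psi$, with three distinct variables per clause, with this property. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least a $\gamma$ fraction of the clauses of $\psi$.
\item \emph{Valiant--Vazirani}~\cite{VV}. If a randomized polynomial-time algorithm rejects all unsatisfiable CNF formulas, and accepts those with exactly one model with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.
\item \emph{Markov's inequality}~\cite{Cheney}. A real polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$.
\end{itemize}

\section{Complexity of Short Explanations for RFs}\label{sec:cplx}

One might hope for an algorithm that is always sufficient, and is short whenever possible. This is ruled out for circuits in~\cite{BKLST}, and the same holds for shallow forests. Hence, a promise or a relaxed guarantee is needed.

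\begin{theorem}\label{th:promise}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm, given a point and a binary RF of depth 3 over $m$ Boolean features, always returns a weak AXp and returns one with at most $\sqrt m$ features whenever the RF is constant.
\end{theorem}

\begin{proof}
Let $\psi$ come from the PCP theorem and have $n$ variables. Create $L=\lfloor36n/\gamma^2\rfloor+1$ features for each variable, called its copies. Then $m=nL$ and $\sqrt m<\gamma L/6$. For each clause and each choice of copies of its three variables, create a tree that evaluates the clause on these copies. Let $M_0$ be the number of these trees, and form the counting forest with $\theta=\lceil(1-\gamma/2)M_0\rceil$. Let $\vv$ be any point.

Suppose that $\psi$ is unsatisfiable. At any point, the fraction of the $M_0$ trees voting 1 is the expected fraction of clauses satisfied when each variable takes the value of a random copy. This is at most $1-\gamma$, so the RF always predicts 0.

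Suppose that $\psi$ has a model and that $|\X|\le\sqrt m$. Keep $\vv$ on $\X$, and set all other copies according to the model. At most a $3|\X|/L<\gamma/2$ fraction of the $M_0$ trees test a feature of $\X$, so this point has class 1.

Hence $\psi$ is unsatisfiable iff $\tau(\vv)=0$ and the algorithm returns at most $\sqrt m$ features.
\end{proof}

The next theorem shows that the promise alone is not enough. Its proof uses list pruning, in the style of~\cite{Ogihara}.

\begin{theorem}\label{th:np}
Fix $a\ge1$ and $0<\varepsilon<1/2$. Consider polynomial-time algorithms that receive a binary classifier over Boolean features, a number $k$ such that all points are $k$-explainable, and a point, and that return a weak AXp. Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm guarantees
\begin{enumerate}
\item[(a)] at most $k^aM^{1/2-\varepsilon}$ features for RFs of depth $O(\log M)$, or
\item[(b)] at most $(k\log M)^a$ features for two-layer deep forests of depth 3.
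\end{enumerate}
\end{theorem}

\begin{proof}
Assume that such an algorithm exists, and let $\varphi$ be a CNF formula with at most one model. Let $n$ be a large enough polynomial bound on the number of variables of $\varphi$, and on the numbers of variables and clauses that the PCP map produces from restrictions of $\varphi$. Let $R=n^B$, for a large constant $B$.

We keep a list of at most $R/2$ assignments to the first $i$ variables of $\varphi$, one of which extends to the model if there is one. Extending each entry in both ways gives $r\le R$ entries. Restrict $\varphi$ by each of them and apply the PCP map. This gives $\psi_1,\dots,\psi_r$, which we place on disjoint sets of features. If $\varphi$ has a model, exactly one formula $\psi_{j}$ is satisfiable. We build below a classifier that, in this case, predicts 1 iff $\psi_j$ is satisfied. All points are then $n$-explainable.

Let $\vv$ be the all-zero point. If it satisfies one of the formulas, we accept. Otherwise $\tau(\vv)=0$, and every weak AXp of $\vv$ contains a variable of $\psi_j$. We run the algorithm with $k=n$, and keep the entries whose variables meet its output. We reject if it exceeds its time bound or returns more than $R/2$ features. After the last variable, we accept iff some entry satisfies $\varphi$. An unsatisfiable formula is never accepted. By the Valiant--Vazirani theorem, it remains to build the classifier and to check that the guaranteed size is at most $R/2$.

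For (b), the first layer has one counting forest per formula, with one tree per clause and $\theta$ equal to the number of clauses. The second layer is a counting forest with $\theta=1$, over $r$ trees that each copy one output of the first layer. Since $M$ is polynomial in $n$, any $B\ge2a+1$ suffices.

For (a), let $t=\lceil\gamma^{-1}\ln(8nR)\rceil$ and $M_1=72n^2R$. For each formula, draw $M_1$ independent tuples of $t$ independent random clauses. For each tuple, create a tree of depth at most $3t$ that votes 1 iff all its clauses hold. These trees have polynomial size. Form the counting forest with $\theta=M_1$.

Fix an assignment to one of the formulas.
\begin{itemize}
\item If the formula is unsatisfiable, each tuple holds with probability at most $(1-\gamma)^t\le1/(8nR)$. By the Chernoff bound, $18n$ or more tuples hold with probability at most $e^{-3n}$.
\item If the formula is $\psi_j$ and the assignment falsifies it, each tuple fails with probability at least $1/n$. So at most $36nR$ tuples fail with probability at most $e^{-9nR}$.
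\end{itemize}
By a union bound over at most $R2^n$ cases, none of these events occurs, except with probability $e^{-n}$. Then a point that falsifies $\psi_j$ receives fewer than $M_1-36nR+18nR<\theta$ votes from these trees, while a point that satisfies $\psi_j$ receives at least $\theta$. There are at most $n$ pruning steps, so all succeed with probability at least $1/2$.

Finally, $M_1\le M\le288n^2R^2$. Thus the depth is $O(\log M)$, and $k^aM^{1/2-\varepsilon}\le17n^{a+1}R^{1-2\varepsilon}\le R/2$ for large $B$.
\end{proof}

\section{Short Explanations for Random Forests}\label{sec:alg}

This section first reduces faithful reading to a task, called a round, that does not involve the unread part of the instance. It then implements rounds by local search.

\paragraph{Rounds.}
Let $f$ be a function on the feature space. A \emph{round of radius $k$} for $f$ receives a set $H$ of features and a point $\x_0$. It returns a point $\x$ that agrees with $\x_0$ on $H$, and a set $N$ of features disjoint from $H$, such that
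\begin{equation}\label{eq:star}
\begin{gathered}
f(\y)=f(\x)\text{ whenever $\y$ differs from $\x$ in at most $k$ features,}\\
\text{none of them in } H\cup N .
\end{gathered}
\end{equation}
To read an instance $\vv$, start with $H=\emptyset$ and repeat the following $2k+1$ times. Let $\x_0$ equal $\vv$ on $H$ and take default values elsewhere. Run a round, record $f(\x)$, read the features in $N$, and add them to $H$. At the end, output the value recorded most often.

\begin{lemma}\label{lem:rounds}
If $|S|\le k$ and $f$ is constant on the points that agree with $\vv$ on $S$, then the output is $f(\vv)$.
\end{lemma}

\begin{proof}
Consider a round with $f(\x)\ne f(\vv)$. Let $\y$ equal $\vv$ on $S$ and $\x$ elsewhere, so that $f(\y)=f(\vv)$. Since $\x$ agrees with $\vv$ on $H$, the points $\x$ and $\y$ differ only in $S\setminus H$. By~\eqref{eq:star}, $N$ contains a feature of $S\setminus H$. Each such round thus reads a new feature of $S$, and so there are at most $k$ of them. The other rounds, at least $k+1$, record $f(\vv)$.
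\end{proof}

\paragraph{Duels.}
For classes $c<c'$ of a tree ensemble, define the \emph{margin}
\[
P(\x)=2\bigl(V_c(\x)-V_{c'}(\x)\bigr)+1 .
\]
It is an odd integer with $|P|\le4W+1$, and it is positive iff $c$ is preferred to $c'$. A \emph{duel} applies the procedure above to the sign of $P$. Our reader runs a knock-out tournament of $K-1$ duels, each starting from $H=\emptyset$.

Suppose that $S$ is a weak AXp of $\vv$ with $|S|\le k$. Then $\tau(\vv)$ is preferred to every other class at all points that agree with $\vv$ on $S$. By Lemma~\ref{lem:rounds}, it wins each of its duels. Hence the reader is faithful, and it remains to implement rounds for the sign of a margin $P$.

\paragraph{Raising the margin.}
A \emph{block} $b$ assigns values to a nonempty set of features, its \emph{support}. Let $\x^b$ be $\x$ with these values written in. Blocks are disjoint if their supports are. Note that $P$ is a constant plus a linear combination of indicators of boxes, each constraining at most $d$ features.

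\begin{lemma}\label{lem:raise}
Let $b_1,\dots,b_R$ be disjoint blocks with $|P(\x^{b_i})-P(\x)|\ge\delta$ for all $i$. In time polynomial in the size of the ensemble, whatever its depth, one can apply some of these blocks to $\x$ and obtain a point $\y$ with $|P(\y)|\ge R\delta/(8d^2)$.
\end{lemma}

\begin{proof}
Keep at least $R/2$ blocks that change $P$ in the same direction. Apply each of them independently with probability $p$, and let $q(p)$ be the expected value of $P$. A box constrains features of at most $d$ blocks. The probability of landing in it is therefore either zero or a product of at most $d$ factors $p$ or $1-p$. So $q$ is a polynomial of degree at most $d$, and it can be evaluated efficiently.

The derivative $q'(0)$ is the sum of $P(\x^{b_i})-P(\x)$ over the kept blocks, so $|q'(0)|\ge R\delta/2$. By Markov's inequality, $Q=\max_{[0,1]}|q|$ is at least $R\delta/(4d^2)$. Some multiple $p\in[0,1]$ of $1/(2d^2)$ lies within $1/(4d^2)$ of a maximizer. As $|q'|\le2d^2Q$, it satisfies $|q(p)|\ge Q/2$. We find such a $p$ by trying all multiples.

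Now decide the blocks one at a time. The current conditional expectation of $P$ is a convex combination of the two next ones, so one of these is at least as large in absolute value. They are computed box by box, as above. The final point has $|P(\y)|\ge Q/2$.
\end{proof}

For a block $b$ with support $A$, let $b|B$ be its restriction to $B\subseteq A$, with $\x^{b|\emptyset}=\x$. Define
\[
\Delta_b(\x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}P(\x^{b|B}).
\]
We use three properties of these differences.
\begin{enumerate}
\item[(D1)] $P(\x^b)-P(\x)=\sum_{\emptyset\ne B\subseteq A}\Delta_{b|B}(\x)$. This is M\"obius inversion.
\item[(D2)] If $|A|>d$, then $\Delta_b(\x)=0$. If $|A|=d$, then $\Delta_b(\x)$ does not depend on $\x$ outside $A$. Indeed, a box contributes only if it constrains every feature of $A$.
\item[(D3)] Some nonempty $B\subseteq A$ has $|P(\x^{b|B})-P(\x)|\ge2^{-|A|}|\Delta_b(\x)|$. Indeed, the signs in the definition sum to zero, so $P(\x)$ may be subtracted from each value.
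\end{enumerate}

\paragraph{Bounded depth.}

\begin{theorem}\label{th:main}
For every fixed $d$, tree ensembles of depth $d$ have a faithful polynomial-time reader that reads $O(Kk^d\min\{k,\log 2W\})$ features. The hidden constant depends only on $d$.
\end{theorem}

\begin{proof}
The \emph{strength} $I(A)$ of a set $A$ of $d$ features is the largest value of $|\Delta_b(\x)|$ over all points $\x$ and all blocks $b$ with support $A$. It is an integer between $0$ and $2^d(4W+1)$. By (D2), it is computed by trying two values for each feature of $A$. Let
\[
R_1=2^{d+5}d^2k^{d-1},\qquad R_2=2^{d+6}d^2k^d .
\]
A round starts from $\x=\x_0$, and only considers blocks and sets that avoid $H$. With $\mu=|P(\x)|$, it proceeds as follows.

\begin{enumerate}
\item A block on $j<d$ features is \emph{heavy} if $|\Delta_b(\x)|>\mu/(2k^j)$. Build greedily a maximal family $\mathcal B$ of disjoint heavy blocks. If $|\mathcal B|\ge R_1$, take $R_1$ of its members. By (D3), each has a restriction that changes $P$ by at least $\mu/(2^{d+1}k^{d-1})$. Lemma~\ref{lem:raise} yields a point with $|P|\ge2\mu$. Restart from that point.

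\item A set $A$ of $d$ features is \emph{strong} if $I(A)>\mu/(4k^d)$. Build greedily a maximal family $\mathcal A$ of disjoint strong sets. If $|\mathcal A|\ge R_2$, take $R_2$ of its members. For each, choose values on $A$ and a block that together attain $I(A)$. Write all these values into $\x$, obtaining $\x'$. By (D2), each chosen block still attains its strength at $\x'$. By (D3), it has a restriction that changes $P$ at $\x'$ by at least $\mu/(2^{d+2}k^d)$. Lemma~\ref{lem:raise}, applied at $\x'$, yields a point with $|P|\ge2\mu$. Restart from that point.

\item Otherwise, let $N$ be the union of the supports of the blocks in $\mathcal B$. If some set of $d$ features avoiding $H$ has strength above $\mu/(2k^d)$, call the round \emph{expensive} and add all sets of $\mathcal A$ to $N$. Return $\x$ and $N$.
\end{enumerate}

Since $1\le|P|\le4W+1$, there are at most $\log_2(4W+1)$ restarts. For fixed $d$ there are polynomially many blocks and sets to inspect. Hence a round takes polynomial time. It never changes a feature of $H$.

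Next, we prove~\eqref{eq:star}. Let $b$ be a block on at most $k$ features, avoiding $H\cup N$. By the maximality of $\mathcal B$, no restriction of $b$ is heavy. Every restriction to $d$ features has $|\Delta|\le\mu/(2k^d)$. In an expensive round this follows from the maximality of $\mathcal A$, and in any other round it holds by definition. By (D1) and (D2),
\[
|P(\x^b)-P(\x)|\le\sum_{j=1}^d\binom kj\frac{\mu}{2k^j}\le\frac{e-1}{2}\,\mu<\mu .
\]
So $P(\x^b)$ and $P(\x)$ have the same sign.

Finally, we count the features read in one duel. The blocks of $\mathcal B$ contribute at most $dR_1$ features per round, and an expensive round adds at most $dR_2$. Let $I^*$ be the largest strength of a set avoiding $H$, or $0$ if there is no such set. Strengths do not depend on $H$, so $I^*$ never increases. Before an expensive round $I^*>\mu/(2k^d)$, and after it $I^*\le\mu/(4k^d)$. Each expensive round thus at least halves a positive integer that is initially at most $2^d(4W+1)$. The number of features read is therefore at most
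\[
(2k+1)\,dR_1+dR_2\min\{2k+1,\ d+1+\log_2(4W+1)\}.
\]
Multiplying by the number $K-1$ of duels gives the bound.
\end{proof}

\begin{example}
In the running example, $P=8r+3-4s$, where $s$ counts the non-constant trees that vote 1. Let $k=2$ and $r\ge16$. At the all-zero point, $\mu=8r+3$. Flipping a feature of a triple changes $P$ by 8, and a pair inside a triple has strength 8. Neither is heavy or strong, so the round returns $N\subseteq\{x_1,x_2,x_3\}$. If instead only $x_3$ equals 1, then $P=-1$ and all $3r$ features of the triples are heavy. For large $r$ the round does not read them all, but uses them to raise the margin.
\end{example}

\paragraph{Arbitrary depth.}
The next round uses the fact that each tree of an RF has a single vote.

\begin{theorem}\label{th:sqrt}
RFs have a faithful reader that reads $O(Kd^2k^{3/2}\sqrt M)$ features. Its running time is polynomial in the size of the RF, with an exponent that does not depend on $d$.
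\end{theorem}

\begin{proof}
We give a round with $|N|\le8d^2\sqrt{kM}$, which implies the bound. Let $\lambda=\sqrt{kM}/d$. Start from $\x=\x_0$, and let $\mu=|P(\x)|$.

Suppose that $\mu\ge\lambda$. Let $N$ consist of the features outside $H$ that at least $\mu/(4k)$ trees test on the path of $\x$. Then $|N|\le4kdM/\mu\le4d^2\sqrt{kM}$. Changing at most $k$ features outside $H\cup N$ changes the paths of fewer than $\mu/4$ trees. Each tree changes $P$ by at most 4, so~\eqref{eq:star} holds.

Suppose that $\mu<\lambda$. Start with $N=\emptyset$. As long as some point agrees with $\x$ on $H\cup N$ and has a different value of $P$, find a block $b$ on at most $d$ features outside $H\cup N$ with $P(\x^b)\ne P(\x)$, and add its support to $N$. Each such block changes $P$ by at least 2. If $8d^2\mu$ blocks are found, Lemma~\ref{lem:raise} yields a point with $|P|\ge2\mu$, and we restart from it. This happens at most $\log_2(4M+1)$ times. Otherwise the process stops with $|N|\le8d^3\lambda=8d^2\sqrt{kM}$. Then $P$ is constant on the points that agree with $\x$ on $H\cup N$, and~\eqref{eq:star} holds.

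It remains to find the blocks. For any box $C$, the average of $(P(\y)-P(\x))^2$ over $\y\in C$ is a weighted sum of relative volumes of intersections of $C$ with at most two leaf boxes. So we can test in polynomial time whether $C$ contains a point with $P(\y)\ne P(\x)$. If the box of points that agree with $\x$ on $H\cup N$ does, fix its remaining features in order, keeping this property. Give feature $i$ the value $x_i$ whenever this is possible.

The result is a point $\x^b$ with $P(\x^b)\ne P(\x)$, where the support of $b$ is the set of features that changed. Every proper restriction of $b$ leaves $P$ unchanged. Otherwise, at the first feature $i$ that the restriction omits, the value $x_i$ would have been possible. Hence $\Delta_b(\x)=P(\x^b)-P(\x)\ne0$, and $b$ has at most $d$ features by (D2).
\end{proof}

\paragraph{Deep forests.}
An explanation of a deep forest need not fix the predictions of its inner forests. So we cannot treat these forests by separate readers, and we build one round for the whole classifier.

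\begin{theorem}\label{th:deep}
For fixed $d$, $K$ and $t$, deep forests made of $t$ RFs of depth $d$, each with at most $K$ classes, have a faithful polynomial-time reader that reads $(k\log 2M)^{O(1)}$ features.
\end{theorem}

\begin{proof}
Once the earlier predictions are known, each forest is an ordinary RF, and its prediction is found from the signs of at most $K-1$ margins. Thus $\tau$ is evaluated by $T=t(K-1)$ sign tests, repeating a test if necessary. The margin $P_i$ used in test $i$ is determined by the outcomes of the earlier tests.

Each restart in the proof of Theorem~\ref{th:main} changes at most $dR_2$ features. Hence there is an integer-valued $g(r)=O(r^d\log 2M)$ such that a round of radius $r$ has $|N|\le g(r)$ and moves its starting point in at most $g(r)$ features. Let $r_T=k$ and $r_i=r_{i+1}+g(r_{i+1})$.

Given $H$ and $\x_0$, do the following for $i=1,\dots,T$. Determine $P_i$ from the signs recorded so far. Run a round of radius $r_i$ for its sign, from the point $\x_{i-1}$ and with the set $H_i=H\cup N_1\cup\dots\cup N_{i-1}$. Let it return $\x_i$ and $N_i$, and record the sign of $P_i(\x_i)$. Finally, return $\x_T$ and $N=N_1\cup\dots\cup N_T$.

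Let $\y$ differ from $\x_T$ in at most $k$ features, all outside $H\cup N$. Then $\y$ differs from $\x_i$ in at most $k+\sum_{j>i}g(r_j)=r_i$ features, all outside $H_i\cup N_i$. By induction on $i$, the evaluation of $\tau(\y)$ tests $P_i$ and obtains the recorded sign. This also applies to $\y=\x_T$, so~\eqref{eq:star} holds for $f=\tau$. Since $|N|\le\sum_ig(r_i)=(k\log2M)^{O(1)}$, Lemma~\ref{lem:rounds} completes the proof.
\end{proof}

\paragraph{Explanations.}

\begin{corollary}\label{cor:expl}
Consider the reader of Theorem~\ref{th:main}, \ref{th:sqrt} or~\ref{th:deep}.
\begin{enumerate}
\item[(a)] If all points are $k$-explainable, then $\X(\vv)$ is a weak AXp of $\tau$ at every $\vv$.
\item[(b)] If $\vv$ is $k$-explainable, then every $k$-explainable point that agrees with $\vv$ on $\X(\vv)$ has class $\tau(\vv)$.
\item[(c)] The set $\X(\vv)$ is always a weak AXp of $\rho$. Under every distribution, $\rho$ differs from $\tau$ with probability at most that of not being $k$-explainable.
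\end{enumerate}
\end{corollary}

\begin{proof}
If $\x$ agrees with $\vv$ on $\X(\vv)$, then $\rho(\x)=\rho(\vv)$. Moreover, $\rho=\tau$ on $k$-explainable points. All three statements follow.
\end{proof}

Part (c) needs no promise and no data. If a $1-\eta$ fraction of the instances met in practice are $k$-explainable, then deploying $\rho$ instead of $\tau$ loses at most $\eta$ in accuracy, and every prediction of $\rho$ comes with a short rigorous explanation.

If the promise is in doubt, one call to a SAT solver checks $\X(\vv)$ against $\tau$. A counterexample $\x$ has $\rho(\x)=\rho(\vv)$ and $\tau(\x)\ne\tau(\vv)$. So $\rho$ errs on $\x$ or on $\vv$, and this error proves that the point in question has no AXp with at most $k$ features.

\section{Optimality of the Exponent}\label{sec:opt}

This section uses the following form of the planted clique hypothesis, stated by Manurangsi, Rubinstein and Schramm~\cite{MRS}. There is $\delta\in(0,1/2)$ for which no randomized algorithm running in time $n^{o(\log n)}$ does both of the following: it accepts $G(n,1/2)$ with probability at most $1/3$, and it accepts $G(n,1/2)$ with a random planted clique on $\lceil n^\delta\rceil$ vertices with probability at least $2/3$. As in~\cite{MRS}, the reduction amplifies the gap by using sets of vertices as values.

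\begin{theorem}\label{th:clique}
Assume the hypothesis above, and fix $d$ and $0<\varepsilon<1$. Consider polynomial-time algorithms that receive $k$, a $k$-explainable point $\vv$, and a binary RF of depth $d$ with at most $k^{2d}$ trees, over categorical features with unrestricted domain sizes.
\begin{enumerate}
\item[(a)] If $d\ge2$, no such algorithm always returns a set $\X$ of at most $k^{d-\varepsilon}$ features with the property in Corollary~\ref{cor:expl}(b).
\item[(b)] If $d\ge4$, no such algorithm returns a weak AXp with at most $k^{d-3-\varepsilon}$ features whenever all points are $k$-explainable.
\end{enumerate}
\end{theorem}

\begin{proof}
Logarithms are to base 2, and $n$ is large. Let $k$ be the least even integer with $k\ge(\log n)^{8d/\varepsilon}$, and let $\ell=\lceil\sqrt{\log k}\rceil$. Split the $n$ vertices into parts $U_1,\dots,U_k$ of nearly equal size.

To a graph $G$ we associate a \emph{group} of $k$ features. The values of feature $i$ are the $\ell$-element subsets of $U_i$ and a symbol $\bot$. Given values for the group, two features are \emph{linked} if neither is $\bot$ and all $\ell^2$ pairs between their sets are edges of $G$. For every $d$ features of the group, create a tree of depth $d$ that votes 1 iff they are pairwise linked. Each tree has $n^{O(\ell)}$ nodes.

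\emph{Random graphs give few votes.} Let $G\sim G(n,1/2)$ and $h=\lceil(\ell+2)\log n\rceil$. Fix $s$ features and values for them other than $\bot$. Distinct pairs of features involve disjoint pairs of vertices. So they are linked independently, each with probability $2^{-\ell^2}\le1/k$. The probability of at least $sh$ links is at most
\[
\binom{\binom s2}{sh}k^{-sh}\le\Bigl(\frac{es}{2hk}\Bigr)^{sh}\le2^{-sh}\le n^{-(\ell+2)s}.
\]
There are at most $n^{(\ell+1)s}$ ways to choose the features and their values. Summing over $s\ge1$, the following holds with probability at least $1-2/n$: for all values of the group, every nonempty set of features contains one that has fewer than $2h$ links inside the set. Remove such features one at a time, and charge each pairwise linked set to its first removed member. This shows that the number of trees voting 1 never exceeds
\begin{equation}\label{eq:decoy}
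k(2h)^{d-1}\le k(\log n)^{2d}\le k^{1+\varepsilon/4}.
\end{equation}

\emph{Planted graphs give many votes.} With probability $1-o(1)$, a planted clique has at least $\ell$ vertices in each part, by the Chernoff bound for sampling without replacement. Each feature then has a \emph{planted value}, an $\ell$-subset of the clique, and all planted values are pairwise linked.

\emph{The reduction.} Given a graph, put it at a uniformly random position $j$ in a list of $R$ graphs, and draw the others independently from $G(n,1/2)$. Form the counting forest over the trees of the $R$ groups, with
\[
\text{(a)}\ \ R=\lfloor k^{d-1-\varepsilon/2}\rfloor,\ \theta=\binom{k/2}{d},
\qquad
\text{(b)}\ \ R=\lfloor k^{d-3-\varepsilon/2}\rfloor,\ \theta=\binom kd .
\]
It has at most $k^{2d}$ trees. Let $\vv$ have $\bot$ in every feature, so that $\tau(\vv)=0$. Run the assumed algorithm, and reject if it exceeds its time or size bound. In case (a), accept iff its output $\X$ has more than $k/2$ features of group $j$. In case (b), accept iff $\X$ meets group $j$. The total time is $n^{O(\ell)}=n^{o(\log n)}$.

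If the input is drawn from $G(n,1/2)$, then $j$ is independent of the forest. At most $2k^{d-1-\varepsilon}$ groups lead to acceptance in case (a), and at most $k^{d-3-\varepsilon}$ in case (b). Both numbers are $o(R)$, so we accept with probability $o(1)$.

Suppose now that the input has a planted clique. With probability $1-o(1)$, group $j$ has planted values and all other groups satisfy~\eqref{eq:decoy}. We show that we then accept.

In case (a), the other groups give at most $k^{d-\varepsilon/4}<\theta$ votes in total. So group $j$ is a weak AXp of $\vv$, and $\vv$ is $k$-explainable. If $\X$ had at most $k/2$ features of group $j$, we could give planted values to $k/2$ features of this group outside $\X$. These features alone force $\theta$ votes. The resulting point would be $k$-explainable, have class 1 and agree with $\vv$ on $\X$, which is a contradiction.

In case (b), the other groups give at most $k^{d-2-\varepsilon/4}<\binom{k-2}{d-2}$ votes in total. A single missing link in group $j$ loses $\binom{k-2}{d-2}$ of its $\theta$ votes. So the forest predicts 1 iff all features of group $j$ are pairwise linked, and all points are $k$-explainable. Since the planted values give class 1, every weak AXp of $\vv$ meets group $j$.

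In both cases the hypothesis is contradicted.
\end{proof}

On these forests $\log M=O(\log k)$, so Theorem~\ref{th:main} reads $O(k^d\log k)$ features. Part (a) matches this bound up to a factor $k^{\varepsilon}$, even against algorithms that see the whole instance.

\section{Conclusion}\label{sec:conc}

This paper shows that short rigorous explanations of bounded-depth tree ensembles can be found in polynomial time, provided that all predictions have short AXps and a bound on their size is given. Without this promise, the same algorithm yields a shallow decision tree that reproduces every prediction with a short AXp. Under the stated complexity assumptions, the exponent $d$ for fixed depth and large domains is optimal for the second guarantee, and the dependence $\sqrt M$ for arbitrary depth is optimal for both.

Two questions remain open. One is the exact exponent when all points are $k$-explainable. Our bounds place it between $d-3$ and $d$, up to logarithmic factors, and it may be smaller for Boolean features. The other is whether Theorem~\ref{th:deep} extends to deep forests that pass on vectors of class frequencies.

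\end{document}
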